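# NESTED BISECTION IS NEARLY OPTIMAL FOR BANDED NONLINEAR COMPLEMENTARITY PROBLEMS WITH UNIFORM P-FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonlinear complementarity problems defined by a smooth uniform P-function with condition number $\kappa$, whose Jacobian is block tridiagonal with $m\ge2$ blocks of order $b\ge4$. The function is accessible only through its values and derivatives. Put $\nu=\lfloor\log_2m\rfloor+1$. For fixed $b$, $m$ and tolerance, and large $\kappa$, we prove that every randomized method needs $\Omega((\log\kappa)^{(b-3)\nu})$ evaluations, while nested bisection needs $O((\log\kappa)^{b\nu})$. When $b=4$ and $\log\kappa$ is a suitable polynomial in the dimension $n$, the complexity is $n^{\Theta(\log n)}$. Thus no smoothing Newton method, and no other method based on evaluations, is polynomial on these problems, even for fixed bandwidth. The upper bound also gives a quasi-polynomial algorithm for P-matrix linear complementarity problems of fixed half-bandwidth.

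*Key words:* Nonlinear complementarity problem, Uniform P-function, Banded Jacobian, Smoothing Newton method, Oracle complexity.

## 1. Introduction

Given $F:R^n\to R^n$, the nonlinear complementarity problem NCP($F$) asks for $x\ge0$ with $F(x)\ge0$ and $x^TF(x)=0$. Its solutions are the zeros of

$$H(x)=\min\{x,F(x)\}.$$

We refer to [3] for the general theory. Smoothing Newton methods [1, 2] replace $H$ by a smooth map $H_\mu$. They are analyzed under the hypothesis that $H$ has bounded level sets and $\nabla H_\mu$ is nonsingular. This is Assumption A of Ma, Nie and Liang [1], and the standard sufficient condition for it is that $F$ be a uniform P-function.

The experiments in [1] include a tridiagonal problem that is solved in four iterations in every tested dimension from 10 to 480. That problem is also diagonally dominant. It suggests the question whether band structure and the P-property alone make a problem easy.

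To state the question precisely, divide the variables into $m$ blocks of order $b$, so that $n=bm$. For $\kappa\ge2$, let $\mathcal P(b,m,\kappa)$ be the class of continuously differentiable maps with block tridiagonal Jacobian such that, for all $x,x'\in R^n$,

$$\max_s\,(x_s-x_s')(F_s(x)-F_s(x'))\ge\|x-x'\|^2, \tag{1.1}$$

$$\|F(0)\|\le\kappa,\qquad\|\nabla F(x)\|\le\kappa,\qquad\|\nabla F(x)-\nabla F(x')\|\le\kappa\|x-x'\|. \tag{1.2}$$

An *evaluation* at $x\in R^n$ returns $F(x)$ and all derivatives of $F$ at $x$. Other computation is free. Let $N(b,m,\kappa,\varepsilon)$ be the least number of evaluations with which a randomized method finds, for every $F$ in the class and with probability at least $1/2$, a point with $\|H(x)\|\le\varepsilon$. A method is *polynomial* if its number of evaluations is polynomial in $n$, $\log\kappa$ and $\log(1/\varepsilon)$.

Strongly monotone problems have polynomial methods of ellipsoid type [8]. Under P-type hypotheses, the iteration bounds in [4, 5, 6] are logarithmic in $1/\varepsilon$ but not in the condition measure. Gärtner and Sprecher [7] solved linear problems with tridiagonal or Hessenberg P-matrices in polynomial time, and asked whether this extends to fixed bandwidth.

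In this paper we answer the nonlinear form of their question in the negative, and we determine the complexity almost exactly. With $\nu=\lfloor\log_2m\rfloor+1$ and an absolute constant $C_0$, we prove that

$$\Big\lfloor\frac{\log_2\kappa}{n^{C_0}}\Big\rfloor^{(b-3)\nu}\le N(b,m,\kappa,\varepsilon)\le\Big(C_0\,b\nu\log_2\frac{\kappa}{\varepsilon}\Big)^{b\nu} \tag{1.3}$$

for $b\ge4$, $m\ge2$ and $0<\varepsilon\le1$. The ratio of the two exponents tends to one as $b$ grows.

The closest lower bounds concern Brouwer fixed points [9], Tarski fixed points [10, 11] and unique sink orientations [12]. They do not treat smooth P-functions with banded Jacobians. The idea of hiding each comparison of one binary search behind another search comes from the herringbone construction of [10]. Nested bisection is used for contractions in [13], and recursion on separators is used for stochastic games in [14]. We also use graded diagonal scalings, which go back to Fisher and Fuller [17], generic matrices with a given zero pattern [18], and the cryptographic idea of message authentication. The main difficulty is to nest about $b\log m$ searches when only $b$ variables connect the two sides of a block, while keeping every principal minor positive.

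Some words on notation. The Euclidean and spectral norms are written $\|\cdot\|$. The submatrix of $J$ with rows $X$ and columns $I$ is $J_{X,I}$. A P-matrix is a matrix whose principal minors are all positive. An index set is *initial* if it meets every block in an initial segment of that block, possibly empty. Constants in $O(\cdot)$ are absolute in Sections 2–5.

Section 2 collects facts about P-functions. Section 3 gives the algorithm and the upper bound. Section 4 constructs the hard functions, and Section 5 proves the lower bound.

## 2. Preliminaries

Under (1.1), NCP($F$) has a unique solution $x^*$, and $\nabla F(x)$ is a P-matrix [3]. Conversely, if a differentiable map $F$ on $R^n$ has a P-matrix Jacobian everywhere, then for $x\ne x'$ some product $(x_s-x_s')(F_s(x)-F_s(x'))$ is positive [15, 16].

**Lemma 2.1.** *If $F$ satisfies (1.1) and is $\kappa$-Lipschitz, then $\|x^*\|\le\|F(0)\|$ and*

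$$\|x-x^*\|\le(1+\kappa)\|H(x)\|,\qquad x\in R^n. \tag{2.1}$$

*Proof.* By (1.1) and complementarity, $\|x^*\|^2\le\max_s(-x_s^*F_s(0))$, which gives the first claim. Put $u=x-x^*$, $v=F(x)-F(x^*)$ and $h=H(x)$. The vectors $x-h$ and $F(x)-h$ are nonnegative and complementary, so $(u_s-h_s)(v_s-h_s)\le0$. Hence $u_sv_s\le h_s(u_s+v_s)\le(1+\kappa)\|h\|\|u\|$, and (1.1) gives (2.1). ∎

**Remark 2.2.** By (2.1), the level sets of $H$ are bounded. The smoothed and generalized Jacobians in [1] have the form $E+(I-E)\nabla F(x)$, where $E$ is diagonal with entries in $[0,1]$. They are nonsingular because $\nabla F(x)$ is a P-matrix. Thus every $F\in\mathcal P(b,m,\kappa)$ satisfies the hypotheses of both convergence theorems of [1].

**Lemma 2.3.** *Suppose that $\|\nabla F\|\le B$ and all principal minors of $\nabla F$ are at least $\beta$ on $R^n$, where $0<\beta\le1\le B$. Then $\alpha F$ satisfies (1.1) for some $\alpha\le(2B)^{O(n)}\beta^{-2}$ depending only on $n,B,\beta$.*

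*Proof.* Put $e=\beta/(2n(2B)^n)$. If $\|E\|\le e$, then $\nabla F(x)-E$ is a P-matrix for all $x$.

Let $u\ne0$. Obtain $v$ from $u$ by setting to zero all coordinates of modulus less than $e\|u\|/(4nB)$. Then $\|u-v\|\le e\|u\|/(4\sqrt nB)$ and $\|v\|\ge\|u\|/2$. Apply the theorem of [15, 16] to $F(x)-Ex$ with

$$E=\frac{e\,\operatorname{sign}(v)v^T}{\sqrt n\,\|v\|}.$$

It gives an index $s$ with $v_s\ne0$ and

$$\operatorname{sign}(v_s)\,(F_s(x+v)-F_s(x))>e\|v\|/\sqrt n.$$

Replacing $x+v$ by $x+u$ changes the left side by at most $e\|u\|/(4\sqrt n)$. Therefore $u_s(F_s(x+u)-F_s(x))\ge e^2\|u\|^2/(16n^{3/2}B)$. ∎

**Lemma 2.4.** *Let $R:R^n\to R^n$ satisfy $\|\nabla R\|\le B$ and $\det(\nabla R)_{I,I}\ge\beta$ everywhere, for all initial sets $I$, where $0<\beta\le1\le B$. There are a number $\alpha>0$ and a block diagonal matrix $V$, depending only on $b,m,B,\beta$, such that $\alpha VR(V^Tx)$ satisfies (1.1). Moreover, $\|V\|\le b$, and $\alpha$ and $\|V^{-1}\|$ are at most $(2B/\beta)^{n^{O(1)}}$.*

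*Proof.* Let each diagonal block of $V$ have entries $(s\vartheta)^{t-1}$, $1\le s,t\le b$, with $0<\vartheta\le1/b$. Fix an index set $X$. The minor $\det V_{X,I}$ vanishes unless $I$ and $X$ have equally many elements in every block. In that case it equals $\vartheta^{e(I)}$ times an integer of size $2^{n^{O(1)}}$.

The exponent $e(I)$ is uniquely minimized by the initial set $I_0$. For $I_0$ the integer is a product of Vandermonde determinants, so it is nonzero. The Cauchy–Binet formula gives

$$\det(V\nabla RV^T)_{X,X}\ge\vartheta^{2e(I_0)}\big(\beta-\vartheta\,2^{n^{O(1)}}B^n\big).$$

Choose $\vartheta$ so that the last factor is at least $\beta/2$, and apply Lemma 2.3. ∎

## 3. Algorithm

In this section we assume only that $F$ satisfies (1.1), is $\kappa$-Lipschitz, has $\|F(0)\|\le\kappa$, and is *block Hessenberg*. The last condition means that block $j$ of $F$ does not depend on blocks beyond $j+1$.

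By Lemma 2.1, $x^*$ solves the variational inequality for $F$ on $[0,\kappa]^n$. If some variables are fixed, the variational inequality in the remaining ones has a unique solution, by Brouwer's theorem and (1.1). We call it a *subproblem*.

For an interval $\mathcal I$ of blocks and $0\le l\le b$, the procedure below treats one such subproblem. Its free variables are the first $l$ variables of the middle block of $\mathcal I$, and all variables of the other blocks of $\mathcal I$.

**Algorithm 3.1.** (*Nested bisection*, $\mathrm{Solve}(\mathcal I,l,\eta)$)

(S.0) If $\mathcal I$ is empty, return.

(S.1) If $l=0$, let $\mathcal I_1,\mathcal I_2$ be the intervals to the left and right of the middle block. Call $\mathrm{Solve}(\mathcal I_1,b,\eta/(3\kappa))$ and fix its result. Call $\mathrm{Solve}(\mathcal I_2,b,\eta/(3\kappa))$ and return.

(S.2) Let $x_s$ be variable $l$ of the middle block. Set $[t_0,t_1]=[0,\kappa]$ and $\eta'=\eta/(3\kappa^2)$.

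(S.3) Fix $x_s=(t_0+t_1)/2$, call $\mathrm{Solve}(\mathcal I,l-1,\eta')$, and evaluate $F_s(x)$.

(S.4) If $t_1-t_0\le\eta'$, return. Otherwise set $t_1=x_s$ if $F_s(x)>0$, and $t_0=x_s$ if not. Go to (S.3).

**Theorem 3.2.** *Under the assumptions of this section, Algorithm 3.1 returns a point within distance $\eta$ of the solution of its subproblem. For $0<\varepsilon\le1$, it finds a point with $\|H(x)\|\le\varepsilon$ using $(O(b\nu\log(\kappa/\varepsilon)))^{b\nu}$ values of $F$.*

*Proof.* Consider solutions $x,x'$ of a subproblem for two choices of the fixed variables. Every free index $i$ satisfies $(x_i-x_i')(F_i(x)-F_i(x'))\le0$. Together with (1.1), this shows that the free variables are $\kappa$-Lipschitz functions of the fixed ones. In (S.1) the left subproblem does not depend on the right one. By induction, the total error there is at most $(2+\kappa)\eta/(3\kappa)\le\eta$.

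For (S.2)–(S.4), let $x(t)$ solve the inner subproblem with $x_s=t$, and put $f(t)=F_s(x(t))$. Only the index $s$ can give a positive product in (1.1). Hence

$$(t-t')(f(t)-f(t'))\ge\|x(t)-x(t')\|^2\ge(t-t')^2,$$

and $\|x(t)-x(t')\|\le\kappa|t-t'|$. The computed value of $f$ has error at most $\kappa\eta'$. So the correct value of $x_s$ stays in $[t_0-\kappa\eta',t_1+\kappa\eta']$, and the final error is at most $\eta'+\kappa(1+\kappa)\eta'\le\eta$.

Start with all variables free and $\eta=\varepsilon/(1+\kappa)$. This suffices because $H$ is $(1+\kappa)$-Lipschitz. A chain of calls contains at most $b\nu$ bisections and $\nu$ splittings. All tolerances are therefore at least $\eta(3\kappa^2)^{-2b\nu}$, and each bisection takes $O(b\nu\log(\kappa/\varepsilon))$ steps. ∎

**Corollary 3.3.** *Let $M$ be a rational P-matrix of order $n\ge2$ with $M_{st}=0$ for $t>s+b$, where $b\ge1$. The problem with $F(x)=Mx+q$ and encoding length $\mathcal L$ can be solved exactly in time $\mathcal L^{O(b\log n)}$.*

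*Proof.* Clear denominators and pad the last block with identity rows. The principal minors are then at least one. By Lemma 2.3, Theorem 3.2 applies after scaling, with $\log\kappa=\mathcal L^{O(1)}$. The solution is rational of polynomial size, so continued fractions recover it from an approximation with polynomially many bits. All iterates have polynomial size. ∎

## 4. A Family of Hard Functions

We construct a sequence of equations, each involving two adjacent blocks. The sign of a residual becomes visible only when all earlier equations are nearly satisfied. This is a condition on the whole chain of blocks. Two auxiliary variables per block carry it along the chain, and random keys prevent a method from guessing their values.

Let $b\ge4$ and $m=2^d$ with $d\ge1$. For other $m$, use the first $2^d$ blocks, where $d=\nu-1$, and take the map $R$ below to be the identity on the others.

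Put $k=b-2$ and $p=km$. Block $j$, for $0\le j<m$, consists of $(a_j^+,a_j^-,y_j)\in R\times R\times R^k$, in this order. We call $a_j^\pm$ the *signals*, and write $z$ for the vector of all variables.

Fix an integer $L\ge1$ and put

$$T=L^{(k-1)(d+1)}+1\le2^{nL+1},\qquad Q=2^{cn^2L}.$$

The letter $D$ denotes a bound of size $2^{O(n^2)}$, independent of $c$ and $L$, which may change from line to line. The absolute constant $c\ge48$ is even and so large that $DT^2\le Q^{1/4}$ at every occurrence of $D$.

A number is *moderate* if it lies between $Q^{-n^{O(1)}}$ and $Q^{n^{O(1)}}$ and does not depend on the random choices below.

Fix $C^\infty$ functions $\chi$ and $\sigma$ with these properties:

- $\chi$ is even, takes values in $[0,1]$, equals 1 on $[-1,1]$, and vanishes outside $(-2,2)$.
- $\sigma$ is nondecreasing, with $\sigma(s)=s$ for $|s|\le1/2$ and $\sigma(s)=\operatorname{sign}s$ for $|s|\ge1$.

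### Links and equations

For $1\le j<m$, *link* $j$ joins blocks $j-1$ and $j$. Its *height* is the largest $\ell$ such that $2^\ell$ divides $j$. We place $2k$ equations on the middle link $m/2$, and $k$ equations on every other link. Number them $1,\dots,p$ by increasing height, keeping those of each link consecutive.

Choose an integer matrix $C=(c_1,\dots,c_p)$ such that $c_i^Ty$ involves only $(y_{j-1},y_j)$ when equation $i$ lies on link $j$. We require that a minor of $C$ vanish only if it vanishes for every matrix with this zero pattern. The product of the other minors is a nonzero polynomial of degree at most $4^p$ in each entry. Thus the entries can be chosen at most $4^p+1$, and all minors are bounded by $D$.

Match the equations of the middle link with its two blocks, and those of any other link with its block farther from the middle. This shows that $C$ is nonsingular. Likewise, the $k$ forms of a link other than the middle one are independent on each of its two blocks.

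### Random fields and residuals

Fix a nonnegative $C^\infty$ function $\omega$ with compact support in $(-1,1)$ and $\sum_{l\in\mathbb Z}\omega(s-l)=1$. A *random field* on $R^e$ with mesh $h$ and range $[\alpha,\beta]$ is

$$u\mapsto\sum_{l\in\mathbb Z^e}\xi_l\prod_{s=1}^e\omega(u_s/h-l_s),$$

where the $\xi_l$ are independent and uniform on $[\alpha,\beta]$.

The *coefficients at $u$* are the $\xi_l$ with $\|hl-u\|_\infty<h$. They determine the field near $u$, and points at maximum-norm distance at least $2h$ have none in common. One of their weights is at least $2^{-e}$. Consequently,

$$\text{the value at }u\text{ has a density bounded by }2^e/(\beta-\alpha). \tag{4.1}$$

All fields below are independent.

Put $w_i=Q^{3i}$, $h_i=Q^2w_i$ and $\varepsilon_0=1/(4Qw_p)$. Let $\theta_i$ be a random field in the $2k$ variables $(y_{j-1},y_j)$ of its link, with mesh $h_i$ and range $[0,Qw_i]$. Then $\|\nabla\theta_i\|\le D/Q$. Define

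$$r_i=\frac{c_i^Ty-\theta_i(y)}{w_i},\qquad U_i=\varepsilon_0c_i^Ty+\sigma(r_i).$$

If $r_i\ge1$, then $c_i^Ty>0$. If $r_i\le-1$, then $c_i^Ty\le Qw_i$. Hence

$$|r_i|\ge1\quad\Longrightarrow\quad|U_i|\ge3/4. \tag{4.2}$$

### Signals

Call $f\in[0,1]^p$ *nested* if $f_{t+1}>0$ implies $f_t=1$. Componentwise products of nested vectors are nested. Each link has the nested vector

$$g_{j,t}=\prod_{i\le t,\ i\text{ on link }j}\chi(4^tU_i),\qquad1\le t\le p.$$

The *keys* $K_{j,t}^\pm$ are random fields in $y_j$ with mesh 1 and range $[1,2]$. Put $\tau=1/Q$ and $\delta=\tau/10$. Suppressing $j$ and the sign, define

$$\mathrm{Enc}(f)=\sum_{t=1}^p\delta^tK_tf_t,\qquad
\mathrm{Dec}_t(a)=\chi\Big(\frac{a-\sum_{s\le t}\delta^sK_s}{\tau\delta^tK_t}\Big).$$

**Lemma 4.1.** *The vector $\mathrm{Dec}(a)$ is nested for every $a$. If $f$ is nested, then*

$$\mathrm{Dec}_t(\mathrm{Enc}(f))=\zeta(f_t),\qquad\text{where }\zeta(s)=\chi((1-s)/\tau).$$

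*Proof.* If $\mathrm{Dec}_{t+1}(a)>0$, then $|a-\sum_{s\le t}\delta^sK_s|\le3\delta^{t+1}<\tau\delta^t$. So $\mathrm{Dec}_t(a)=1$.

Now consider $\mathrm{Enc}(f)-\sum_{s\le t}\delta^sK_s$. It lies in $[0,3\delta^{t+1}]$ if $f_t=1$, equals $\delta^tK_t(f_t-1)$ if $0<f_t<1$, and is at most $-\delta^tK_t$ if $f_t=0$. The formula holds in each case. ∎

Thus one real number carries $p$ flags, and the keys cancel exactly on decoding.

Write $u_j^\pm=\mathrm{Dec}_j^\pm(a_j^\pm)$. The intended values of the signals are

$$\Phi_j^+=\mathrm{Enc}_j^+(g_ju_{j-1}^+),\qquad\Phi_j^-=\mathrm{Enc}_j^-(g_{j+1}u_{j+1}^-).$$

For $\Phi_0^+$ and $\Phi_{m-1}^-$, the encoded vector is $(1,\dots,1)$. With a parameter $\rho>0$, put

$$A_j^\pm=\sigma\big((a_j^\pm-\Phi_j^\pm)/\rho\big)+a_j^\pm/8.$$

Since $0\le\Phi_j^\pm\le1$,

$$|A_j^\pm|<1/4\quad\Longrightarrow\quad|a_j^\pm-\Phi_j^\pm|<\rho/2. \tag{4.3}$$

### The map $R$

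Set $G_1=1$, and for an equation $i\ge2$ on link $j$ define the *gate*

$$G_i=u_{j-1,i-1}^+\;g_{j,i-1}\;u_{j,i-1}^-.$$

Put

$$S_i=\varepsilon_0c_i^Ty+G_i\sigma(r_i),\qquad W=\operatorname{diag}(\vartheta,\vartheta^2,\dots,\vartheta^p).$$

Let $P=Qh_p$, $\psi(s)=\int_0^s\chi$ and $\pi_j=\chi(8A_j^+)\chi(8A_j^-)$. Block $j$ of $R(z)$ is

$$\Big(A_j^+,\ \ A_j^-,\ \ (CWS)_j+M\big[y_j-\pi_jP\psi(y_j/P)\big]\Big). \tag{4.4}$$

Here $(CWS)_j\in R^k$ is the part belonging to block $j$, and $\psi$ acts componentwise.

The map $R$ is $C^\infty$ and has a block tridiagonal Jacobian. If $\vartheta,\rho,M$ are moderate, its first and second derivatives have moderate bounds on all of $R^n$.

**Lemma 4.2.** *There are moderate $\vartheta,\rho,M,\beta$, with $\rho\le\tau\delta^p$, such that $\det(\nabla R(z))_{I,I}\ge\beta$ for all $z$, all initial sets $I$, and all values of the random coefficients.*

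*Proof.* We choose $\vartheta$, $\rho$ and $M$ in this order.

*Step 1: exact signals.* Declare each signal either *live* or *cut*. Call a block a *barrier* if it contains a cut signal. Let $X$ be a set of $y$-coordinates outside the barriers. Let $\Delta$ be the Jacobian determinant of

$$\big((a-\Phi)_{\rm live},\ (CWS)_X\big)$$

with respect to the live signals and $y_X$. We claim that, for suitable moderate $\vartheta$ and $\beta_1$,

$$\Delta\ge\beta_1\quad\text{wherever }a=\Phi\text{ for all live signals}. \tag{4.5}$$

The signals form two separate one-way chains, so their equations have a unit triangular Jacobian in a suitable order. Hence $\Delta$ is the Jacobian determinant of $(CWS)_X$ after the live signals have been substituted.

The barriers divide the links into segments. Each barrier stops dependence in at least one direction. Thus $\Delta$ is the product of the determinants for the segments, each computed with all other variables fixed.

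Fix a segment, and let $X$ now denote its free coordinates. Gradients and columns below are restricted to $X$. Equations outside the segment have $c_i=0$ on $X$ and can be ignored. The decoded vectors entering the segment at its ends are constant and nested. Inside it, Lemma 4.1 gives

$$u_{j,t}^+=\zeta(g_{j,t}u_{j-1,t}^+),\qquad u_{j,t}^-=\zeta(g_{j+1,t}u_{j+1,t}^-).$$

So $G_i$ is a smooth function of the $U_l$ with $l<i$ in the segment.

Suppose $G_i>0$. Then component $i-1$ is positive in both entering vectors and in every $g_j$ of the segment. Their earlier components therefore equal 1. It follows that $G_l=1$ for all $l<i$ in the segment.

Differentiation gives

$$\nabla S_i=\alpha_i\tilde c_i+\sigma(r_i)\nabla G_i,\qquad\alpha_i=\varepsilon_0+G_i\sigma'(r_i)/w_i,$$

where $\tilde c_i=c_i-\lambda_i\nabla\theta_i$ for some $\lambda_i\in[0,1]$. The gradient of a gate vanishes where the gate equals 0 or 1. If $\nabla G_i\ne0$, the preceding paragraph gives $\nabla U_l=\alpha_l\tilde c_l$ for $l<i$. In all cases,

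$$\nabla S_i-\alpha_i\tilde c_i\in\operatorname{span}\{\tilde c_l:l<i\}. \tag{4.6}$$

The matrix $\tilde C=(\tilde c_i)$ has the zero pattern of $C$, and corresponding minors differ by at most $D/Q<1/2$. By the choice of $C$, the same minors vanish in both matrices.

Select columns of $C$ in increasing order, keeping those that are independent on $X$ of the earlier ones. This gives a basis $B$, which is the unique basis with least index sum. The same selection in $\tilde C$ also gives $B$. By (4.6) and row operations,

$$\det(\nabla S)_{B,X}=\Big(\prod_{i\in B}\alpha_i\Big)\det\tilde C_{X,B}.$$

Hence $\det C_{X,B}\det(\nabla S)_{B,X}\ge\varepsilon_0^p/2$. The determinant for the segment is

$$\sum_{|B'|=|X|}\vartheta^{\sum_{i\in B'}i}\,\det C_{X,B'}\det(\nabla S)_{B',X}.$$

Every other nonzero term has a higher power of $\vartheta$, and its coefficient has a moderate bound independent of $\vartheta,\rho,M$. For a sufficiently small moderate $\vartheta$, the sum is at least $\vartheta^{p^2}\varepsilon_0^p/4$. This proves (4.5).

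*Step 2: inexact signals.* Fix $z$ and an initial set $I$, with $y$-part $X_0$. For $X\subseteq X_0$, let $\Delta(X)$ be the principal minor of the Jacobian of $(A,CWS)$ on $X$ and the signals in $I$. Call $X$ *good* if it avoids all blocks with $\pi_j=0$.

A signal row has the form

$$\nabla A=\gamma(\nabla a-\lambda\nabla\Phi),\qquad\gamma\ge1/8,\quad0\le\lambda\le1.$$

If $\lambda>0$, then $|a-\Phi|\le\rho$. In a block with $\pi_j>0$, (4.3) gives $\lambda\ge1-\rho$.

Let $X$ be good, and remove the factors $\gamma$ from $\Delta(X)$. Replace $\lambda$ by 1 in the blocks with $\pi_j>0$. In the other blocks, expand each signal row as a convex combination of the cases $\lambda=0$ (cut) and $\lambda=1$ (live). Regard signals outside $I$ as cut.

Since $I$ is initial and $X$ is good, no barrier meets $X$. We have obtained a convex combination of determinants of the kind considered in Step 1.

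In each term of positive weight, all live signals satisfy $|a-\Phi|\le\rho$. Correct them successively along the two chains so that $a=\Phi$. These corrections and the replacement of $\lambda$ change the determinant by at most $B_1\rho$, where $B_1$ is moderate and independent of $\rho$ and $M$.

Take a moderate $\rho\le\min\{\tau\delta^p,\beta_1/(2B_1)\}$. By (4.5),

$$\Delta(X)\ge\beta_2:=8^{-2m}\beta_1/2\qquad\text{for all good }X.$$

For arbitrary $X$ we have $|\Delta(X)|\le B_2$, where $B_2$ is moderate and independent of $M$.

*Step 3: the last term of (4.4).* If $I$ contains a coordinate of $y_j$, it contains both signals of block $j$. The terms with $\nabla\pi_j$ can therefore be removed by row operations. What remains is a diagonal matrix with entries $d_s\in[0,M]$, where $d_s=M$ in the blocks with $\pi_j=0$. Thus

$$\det(\nabla R)_{I,I}=\sum_{X\subseteq X_0}\Delta(X)\prod_{s\in X_0\setminus X}d_s.$$

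To a set $X$ that is not good, assign its largest good subset. The product belonging to $X$ is at most $1/M$ times that belonging to this subset. Take $M=2^{p+1}B_2/\beta_2$. The sum is then at least $\beta_2/2$ times the sum of the products over good sets. The largest good subset of $X_0$ has product at least 1. So $\beta=\beta_2/2$ suffices. ∎

**Lemma 4.3.** *The map $R$ has a zero $z^*$ with $\|y^*\|\le h_p$ and $|r_i(y^*)|\le1/4$ for all $i$.*

*Proof.* The matrix $C$ is nonsingular and the $\theta_i$ are bounded. By Brouwer's theorem, the equations $c_i^Ty=\theta_i(y)/(1+\varepsilon_0w_i)$ have a solution $y^*$, and $\|y^*\|\le DQw_p\le h_p$. At this point $r_i=-\varepsilon_0c_i^Ty^*\in[-1/4,0]$. Hence $U_i=0$ and all $g_{j,t}=1$.

Solve the increasing scalar equations $A_j^\pm=0$ successively along the two chains. By (4.3) and $\rho\le\tau\delta^p$, induction shows that every decoded vector is $(1,\dots,1)$. Thus $G_i=1$, $S_i=U_i=0$ and $\pi_j=1$. Since $\|y^*\|\le P$, (4.4) vanishes. ∎

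**Lemma 4.4.** *There are $\alpha,V,x^0$ and a moderate $\kappa$, all independent of the random coefficients, such that*

$$F(x)=\alpha VR(V^T(x-x^0))$$

*belongs to $\mathcal P(b,m,\kappa)$. If $\|H(x)\|\le1$, then $z=V^T(x-x^0)$ satisfies*

$$|r_p(y)|\le1,\qquad\|y\|\le P/2. \tag{4.7}$$

*Proof.* Take $\alpha$ and $V$ from Lemmas 2.4 and 4.2. Then $F$ satisfies (1.1), is block tridiagonal, and has a moderate Lipschitz constant $\kappa_0$.

Its zero $x^*=x^0+V^{-T}z^*$ lies within a moderate distance of $x^0$. Take $x^0$ to be a moderate multiple of $(1,\dots,1)$, so large that always $x_s^*>\kappa_0+2$ for all $s$. Then $x^*$ solves NCP($F$), and (1.2) holds with a moderate $\kappa$.

If $\|H(x)\|\le1$, then (2.1) gives $x_s>1$ for all $s$. So $H(x)=F(x)$, and (1.1) gives $\|x-x^*\|\le1$. Thus $\|y-y^*\|\le b$, and (4.7) follows from Lemma 4.3. ∎

## 5. Complexity Analysis

Fix a deterministic method that makes at most $T-1$ evaluations, and treat its output as one more query. By Lemma 4.4 we may regard the queries as points $z$ at which $R$ is evaluated. In this section all distances and norms are maximum norms. A query *solves* equation $i$ if $|r_i|\le1$ there.

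We replace the oracle by a referee who gives out additional information. The first equation of each link is *public*: its field $\theta_i$ is disclosed at the start. The other equations are *secret*. Put $P_i=Q^{p-i}P$.

For each key and each secret field, the *point* of a query is the argument of that field. The query is *exposed* for the field if its point is less than two meshes from that of an earlier query exposed for the field. It is also exposed in the following cases.

(a) For a secret $\theta_i$: its point has norm greater than $P_i$, or $|r_i|\le2$. A query exposed solely because $|r_i|\le2$ is a *discovery* for $i$.

(b) For $K_{j,t}^+$: either $j=0$, or the query is exposed for $K_{j-1,t}^+$ and solves all equations $i\le t$ on link $j$.

(c) For $K_{j,t}^-$: either $j=m-1$, or the query is exposed for $K_{j+1,t}^-$ and solves all equations $i\le t$ on link $j+1$.

The referee announces all exposures and discloses the coefficients at the exposed points. The coefficients at an unexposed point have never been disclosed. By induction, exposure for $K_{j,t}^\pm$ implies exposure for $K_{j,s}^\pm$ for all $s<t$.

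Following a chain of earlier exposed queries gives this fact for every secret $i$:

$$\begin{gathered}\text{a query that solves }i\text{ at a point of norm at most }P_i/2\\ \text{has its point within }2Th_i\text{ of that of a discovery for }i.\end{gathered} \tag{5.1}$$

Let $i\ge2$ lie on link $j$. A query is *$i$-open* if it is exposed for $K_{j-1,i-1}^+$ and $K_{j,i-1}^-$ and solves all earlier equations on link $j$.

Suppose that $i$ is secret and that an $i$-open query is unexposed for $\theta_i$. The referee then makes a *comparison* by announcing the sign of $r_i$, unless its point is within $w_i/\sqrt Q$ of that of an earlier comparison for $i$. In the latter case the sign is already known, because $r_i$ has changed by at most $D/\sqrt Q<1$.

**Lemma 5.1.** *The method can be simulated from the referee's answers. The simulation agrees with the true run except with probability at most $DT/Q$.*

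*Proof.* If a query is exposed for $K_{j,t}^\pm$, then the function $u_{j,t}^\pm$ is known near it. Otherwise the simulation takes this function to be zero near the query. This is correct unless

$$\Big|a_j^\pm-\sum_{s\le t}\delta^sK_{j,s}^\pm(y_j)\Big|\le4\tau\delta^t.$$

The referee's answers do not depend on undisclosed key coefficients. By (4.1), the displayed event has conditional probability at most $2^{k+3}\tau$. There are at most $2mpT$ such events.

Assume that none occurs. By (4.2), each $g_{j,t}$ either vanishes near the query or involves only known coefficients. By (b) and (c), each term of $\Phi_j^\pm$ either vanishes near the query or has a disclosed key. So all $A_j^\pm$ and $G_i$ are known near the query.

For secret $i$, the gate $G_i$ vanishes near the query unless the query is $i$-open. If it is $i$-open, then either $\theta_i$ is known nearby, or $\sigma(r_i)$ is a known constant nearby. Thus $R$ is known on a neighbourhood of the query. ∎

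From now on we consider the simulated run, continuing the method arbitrarily after any inconsistent answer. For secret $i$, let $e_i$ be the number of discoveries and $q_i$ the number of comparisons. Put

$$\Lambda=\tfrac12\log_2Q,\qquad\Gamma=12pk.$$

Then $\Lambda\ge2\Gamma L$.

**Lemma 5.2.** *For each secret $i$, we have $e_i\le q_i/\Lambda$ except with probability at most $2Q^{-1/4}$.*

*Proof.* Condition on all other fields, and fix $e\ge1$. Suppose that there are at least $e$ discoveries and at most $\Lambda e$ comparisons. There are at most $T^e2^{\Lambda e}$ possibilities for the times of the first $e$ discoveries and the list of announced signs, padded to length $\Lambda e$.

Fix one possibility. Run the simulation with these prescribed answers, disclosing the true coefficients upon exposure. Stop if a prescribed discovery is exposed for another reason, or if the list of signs is too short.

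This run depends on $\theta_i$ only through disclosed coefficients. At each prescribed discovery the coefficients are therefore still independent and uniform. By (4.1), the conditional probability of $|r_i|\le2$ is at most $4^{k+1}/Q$.

On the event under consideration, the actual simulation agrees with one of these runs up to discovery number $e$. Its probability is thus at most

$$\big(T\,2^\Lambda\,4^{k+1}/Q\big)^e\le Q^{-e/4}.$$

Sum over $e\ge1$. ∎

A method can combine any partial solution to the left of a link with any partial solution to its right. The public equation keeps the number of useful combinations linear.

**Lemma 5.3.** *For each public $i$, the following holds except with probability at most $2/Q$. Given any $v$ points of $\mathbb Z^k$ of norm at most $P_1$, with $1\le v\le2T$, there do not exist $\Gamma v$ ordered pairs of them that satisfy $|r_i|\le2$ and have mutual distances at least $2h_i$ in $R^{2k}$.*

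*Proof.* Since $P_1=Q^{4p+2}$ and $p\ge4$, there are at most $Q^{5pkv}$ choices of points. There are at most $v^{2\Gamma v}$ choices of pairs. The values of $\theta_i$ at separated pairs are independent. By (4.1), the probability for a given $v$ is at most

$$Q^{5pkv}\big(v^24^{k+1}/Q\big)^{\Gamma v}\le Q^{-pkv}.$$

Sum over $v$. ∎

**Lemma 5.4.** *Assume the conclusion of Lemma 5.3 for all public equations.*

(i) *If $i$ and $i+1$ are secret equations on the same link, then $q_{i+1}\le e_i$.*

(ii) *Let $i$ be the public equation on a link $j$ of height $\ell\ge1$. Let $i'$ and $i''$ be the last equations on links $j-2^{\ell-1}$ and $j+2^{\ell-1}$. Then $q_{i+1}\le\Gamma(e_{i'}+e_{i''})$.*

*Proof.* In both cases the comparisons for $i+1$ solve equation $i$. Their points have norm at most $P_{i+1}$ and mutual distances greater than $w_{i+1}/\sqrt Q=\sqrt Q\,h_i$. Since $\sqrt Q>4T$, part (i) follows from (5.1).

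For (ii), put $j'=j-2^{\ell-1}$ and take a comparison for $i+1$. It is exposed for $K_{j-1,i}^+$. Trace this exposure backwards using (b).

For each $l=j-1,j-2,\dots,j'$, we obtain a query $y^{(l)}$ that solves all equations on link $l$. Indeed, these links have height less than $\ell$, so their equations precede $i$. Consecutive queries agree within $2T$ on their common block. Also, $y^{(j-1)}$ agrees within $2T$ with the comparison on block $j-1$.

Every equation on these links has index at most $i'$. Its linear form therefore has modulus at most $h_{i'}$ at the corresponding query. The $k$ forms of a link determine either block from the other, through a fixed invertible transfer matrix. These matrices, their inverses, and products of at most $m$ of them have norm at most $D$. We obtain

$$\big\|y_{j-1}-\Pi\,y_{j'}^{(j')}\big\|_\infty\le DTh_{i'},$$

where $\Pi$ is a fixed matrix of norm at most $D$, and

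$$\big\|\big(y_{j'-1}^{(j')},y_{j'}^{(j')}\big)\big\|_\infty\le D(P_{i+1}+Th_{i'})\le P_{i'}/2.$$

Apply (5.1) to $y^{(j')}$ and equation $i'$. It follows that $y_{j-1}$ lies within $DTh_{i'}\le w_i/\sqrt Q$ of one of at most $e_{i'}$ integer points. These points are obtained by applying $\Pi$ to block $j'$ of each discovery for $i'$ and rounding.

The same argument with (c) places $y_j$ within $w_i/\sqrt Q$ of one of at most $e_{i''}$ integer points.

Each comparison thus yields a pair of integer points of norm at most $P_1$ at which $|r_i|\le2$. Different comparisons yield pairs at distance at least $2h_i$. Lemma 5.3 now proves (ii). ∎

**Theorem 5.5.** *There is an absolute constant $C_0$ such that (1.3) holds for all $b\ge4$, $m\ge2$, $\kappa\ge2$ and $0<\varepsilon\le1$. The lower bound holds even for $C^\infty$ functions whose solution is strictly positive.*

*Proof.* The upper bound is Theorem 3.2.

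The exceptional probabilities in Lemmas 5.1–5.3, summed over all equations, total less than $1/2$. Assume that no exceptional event occurs. Let $E_\ell$ be the largest value of $e_i$ over the last equations of links of height $\ell$.

There are at most $T$ comparisons for any equation. Each link has at least $k-1$ secret equations. Lemmas 5.2 and 5.4 therefore give

$$E_0\le T\Lambda^{-(k-1)},\qquad E_\ell\le2\Gamma\Lambda^{-(k-1)}E_{\ell-1}.$$

The middle link has height $d-1$ and $k$ further secret equations. Using $\Lambda\ge2\Gamma L$, we find

$$e_p\le T(2\Gamma)^{d-1}\Lambda^{-(k-1)d-k}\le\frac{T}{2\Gamma L^{(k-1)(d+1)}}<1.$$

So there is no discovery for equation $p$. By (5.1) and (4.7), no query satisfies $\|H(x)\|\le1$.

Thus every deterministic method with at most $T-1=L^{(b-3)\nu}$ evaluations succeeds on our random function with probability less than $1/2$. Averaging over its random choices shows that a randomized method has success probability less than $1/2$ on some function of the family.

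Finally, the condition number in Lemma 4.4 is moderate, so its binary logarithm is at most $n^{C_0}L$. Take $L=\lfloor n^{-C_0}\log_2\kappa\rfloor$. If $L=0$, the lower bound is trivial. ∎

**Corollary 5.6.** *For $b=4$ and $\log_2\kappa=n^{C_0+1}$, we have $N(4,m,\kappa,1)=n^{\Theta(\log n)}$. In particular, no method based on evaluations is polynomial for smooth uniform P-functions with $\partial F_s/\partial x_t=0$ for $|s-t|>7$.*

By Remark 2.2, the corollary applies to the algorithm of [1] under its own hypotheses, when line search trials are counted as evaluations. It applies equally to any other choice of smoothing function, line search or parameter update.

Our lower bound does not cover blocks of order at most three, which include the tridiagonal case. It also does not cover linear problems, where one evaluation reveals all the data. The linear question of [7] therefore remains open. Corollary 3.3 gives it a quasi-polynomial bound, and Theorem 5.5 shows that a polynomial algorithm must use more than band structure, smoothness and the P-property.

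## References

[1] C.-F. Ma, P.-Y. Nie and G.-P. Liang, A new smoothing equations approach to the nonlinear complementarity problems, *J. Comput. Math.*, **21** (2003), 747–758.

[2] X. Chen, L. Qi and D. Sun, Global and superlinear convergence of the smoothing Newton method and its application to general box constrained variational inequalities, *Math. Comp.*, **67** (1998), 519–540.

[3] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[4] J. Burke and S. Xu, Complexity of a noninterior path-following method for the linear complementarity problem, *J. Optim. Theory Appl.*, **112** (2002), 53–76.

[5] K. Ueda and N. Yamashita, Global complexity bound analysis of the Levenberg–Marquardt method for nonsmooth equations and its application to the nonlinear complementarity problem, *J. Optim. Theory Appl.*, **152** (2012), 450–467.

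[6] H. Ma, L. A. Végh and A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815, 2026.

[7] B. Gärtner and M. Sprecher, A polynomial-time algorithm for the tridiagonal and Hessenberg P-matrix linear complementarity problem, *Oper. Res. Lett.*, **40** (2012), 484–486.

[8] H.-J. Lüthi, On the solution of variational inequalities by the ellipsoid method, *Math. Oper. Res.*, **10** (1985), 515–522.

[9] M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, *J. Complexity*, **5** (1989), 379–416.

[10] K. Etessami, C. Papadimitriou, A. Rubinstein and M. Yannakakis, Tarski's theorem, supermodular games, and the complexity of equilibria, in *Proceedings of ITCS*, 2020.

[11] X. Chen, R. Gao, Y. Li, A. Rubinstein and M. Yannakakis, Tarski fixed points in quasi-FPT queries, arXiv:2610.07055, 2026.

[12] Finding the sink of an acyclic unique sink orientation takes superpolynomial time, arXiv:2612.37748, 2026.

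[13] J. Fearnley, S. Gordon, R. Mehta and R. Savani, Unique end of potential line, *J. Comput. System Sci.*, **114** (2020), 1–35.

[14] K. Chatterjee, T. Meggendorfer, R. Saona and J. Svoboda, Faster algorithm for turn-based stochastic games with bounded treewidth, in *Proceedings of SODA*, 2023.

[15] D. Gale and H. Nikaidô, The Jacobian matrix and global univalence of mappings, *Math. Ann.*, **159** (1965), 81–93.

[16] J. Moré and W. Rheinboldt, On P- and S-functions and related classes of n-dimensional nonlinear mappings, *Linear Algebra Appl.*, **6** (1973), 45–68.

[17] M. E. Fisher and A. T. Fuller, On the stabilization of matrices and the convergence of linear iterative processes, *Proc. Cambridge Philos. Soc.*, **54** (1958), 417–425.

[18] K. Murota, *Matrices and Matroids for Systems Analysis*, Springer, Berlin, 2000.
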